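# Oracle Inequalities for the ν-Method for Solving Ill-Posed Problems, and the Exceptional Role of ν = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an a posteriori rule for choosing an iterate of the ν-method when a bound for the data noise is known. For every solution, its error is at most a constant times the minimum, over all iterates, of the approximation error plus the standard bound for the propagated noise. If the spectrum has bounded relative gaps, the rule is optimal in the strong sense in which the order-optimal rule of Hanke and Engl is known to fail. It needs at most a constant multiple of the operator evaluations used by that rule, but it may return to an earlier iterate. For operators whose spectrum is asymptotically dense at zero, we show that an optimal stopping rule of the classical form, with nonnegative test functions, exists if and only if ν = 1/2.

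## 1. Introduction

This paper deals with the problem of finding, from noisy data and the noise level, an iterate of Brakhage's ν-method [2] that is essentially as good as the best one. Hanke and Engl [9, Theorem 5.2] constructed a stopping rule from Christoffel functions and proved that it is order-optimal on all Hölder source sets up to the qualification ν. They also showed that it is not optimal for individual solutions. In [9, Example 6.1] the best iterate has error $O(\varepsilon)$ at noise level $\varepsilon$, whereas their rule only achieves the order $\varepsilon^{2\nu/(2\nu+1)}$.

For methods whose approximation error decreases monotonically, optimality for individual solutions is well understood. The relevant rules go back to Raus [14], Gfrerer [6], and Engl and Gfrerer [3]; see also Raus and Hämarik [15] and the oracle inequalities of Jin and Mathé [10]. The error bound for the balancing principle, cf. Mathé and Pereverzev [12], involves a monotone majorant of the approximation error. The approximation error of the ν-method oscillates, and such a majorant misses its dips. The later results on the rule of Hanke and Engl and on related iterations that we know of, such as [4, Theorem 6.18], Erb [5], and Kindermann [11], concern convergence rates on source sets. To our knowledge, no optimal rule has been given for any of the ν-methods.

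We construct such a rule for every $\nu>0$ (Algorithm 4.1). Like the rules of Raus and Gfrerer it monitors a weighted residual, but the parameter of the weight is decoupled from the index of the iterate. The rule satisfies an oracle inequality with no assumption on the solution or on the spectrum, and it is optimal when the spectrum has bounded relative gaps (Theorem 5.4). This contains the order-optimality obtained in [9], and it gives the error $O(\varepsilon)$ in the example mentioned above.

Algorithm 4.1 may select an index much smaller than the number of steps it has performed. Whether this can be avoided depends on the zeros of the residual polynomials. For $\nu=\frac12$, the Chebyshev method of Nemirovskii and Polyak [13], we obtain the same bounds with an ordinary stopping rule (Algorithm 4.2). For every other ν we show in Section 6, under density assumptions on the spectrum, that two large classes of stopping rules contain no optimal one. Limitations of sequential rules, and selection among earlier approximations as a remedy, have been studied by Blanchard, Hoffmann, and Reiß [1] for truncated singular value expansions. There the obstruction comes from random noise.

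## 2. Preliminaries

Let $K:\mathscr X_1\to\mathscr X_2$ be a bounded linear operator between real Hilbert spaces, with $\|K\|=1$ and nonclosed range. We want to approximate the minimum norm solution $x$ of $Kx=g$, $g\in\mathscr R(K)$, from $\varepsilon>0$ and data $g^\varepsilon$ with

$$\|g^\varepsilon-g\|\le\varepsilon. \tag{2.1}$$

We write $A=K^*K$ and denote by $\mathscr S(J)$ the spectral subspace of $A$ for a set $J$. Recall that $K$ maps $\mathscr S(J)$ into the corresponding spectral subspace of $KK^*$.

Consider polynomials $p_k$, $k=0,1,\dots$, with

$$\deg p_k\le k,\qquad p_k(0)=1,\qquad |p_k|\le1\ \text{ on }[0,1]. \tag{2.2}$$

They define an iterative method by

$$x_k^\varepsilon=R_kg^\varepsilon,\qquad R_k=u_k(A)K^*,\qquad u_k(\lambda)=\frac{1-p_k(\lambda)}{\lambda}.$$

Its residuals and errors are

$$r_k^\varepsilon=g^\varepsilon-Kx_k^\varepsilon=p_k(KK^*)g^\varepsilon,\qquad x-x_k^\varepsilon=p_k(A)x-R_k(g^\varepsilon-g). \tag{2.3}$$

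Markov's inequality and the identity $\lambda u_k^2=(1-p_k)u_k$ give

$$0\le1-p_k(\lambda)\le2k^2\lambda\quad(0\le\lambda\le1),\qquad \|R_k\|\le2k. \tag{2.4}$$

A *rule* assigns to $(\varepsilon,g^\varepsilon)$ an index $k(\varepsilon)\in\mathbb N_0$. It is *order-optimal* for the exponent μ if $x=A^\mu f$ implies

$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le C\|f\|^{1/(2\mu+1)}\varepsilon^{2\mu/(2\mu+1)}. \tag{2.5}$$

For an individual solution there are two finer benchmarks. With the approximation errors $b_j=\|p_j(A)x\|$, they are

$$E(x,\varepsilon)=\min_{j\in\mathbb N_0}\,(b_j+2j\varepsilon),\qquad e_{\rm opt}(g,\varepsilon)=\sup_{\|g^\varepsilon-g\|\le\varepsilon}\ \inf_{j\in\mathbb N_0}\|x-x_j^\varepsilon\|.$$

By (2.3) and (2.4), $e_{\rm opt}(g,\varepsilon)\le E(x,\varepsilon)$. Following [9, Sect. 6], we call a rule *optimal* if

$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le C\,e_{\rm opt}(g,\varepsilon) \tag{2.6}$$

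for every $g$, every ε, and all data satisfying (2.1). In our positive results $C$ will be independent of $g$. In Theorem 6.2 we exclude (2.6) even for constants that depend on $g$.

As in the monotone theory, the passage from $E$ to $e_{\rm opt}$ requires a condition on the spectrum. We say that $K$ has *bounded relative gaps* if there is $q\in(0,1)$ with

$$\mathscr S([q^2s^2,s^2])\ne\{0\},\qquad 0<s\le1. \tag{2.7}$$

For a compact operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$ this means $\inf_m\sigma_{m+1}/\sigma_m>0$. Example 6.4 will show that (2.7) cannot be omitted if $C$ is to be independent of $g$.

## 3. The ν-Method

Fix $\nu>0$ and put $\alpha=2\nu-\frac12$. The ν-method is the two-step iteration whose residual polynomials are the normalized Jacobi polynomials

$$p_k(\lambda)=P_k^{(\alpha,-1/2)}(1-2\lambda)\big/P_k^{(\alpha,-1/2)}(1).$$

They satisfy (2.2), cf. [16, Theorem 7.32.1]. By [9, Eqs. (3.8) and (3.12)] there are constants $C_*>0$ and $c_*\in(0,1]$, depending only on ν, such that

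$$|p_k(\lambda)|\le C_*(k^2\lambda)^{-\nu},\qquad 1-p_k(\lambda)\ge c_*\min\{1,k^2\lambda\} \tag{3.1}$$

for $k\ge1$ and $0<\lambda\le1$.

Near the origin the polynomials are described by the entire function

$$\Psi(t)=\Gamma(\alpha+1)\,t^{-\alpha}J_\alpha(2t),\qquad \Psi(0)=1.$$

The Mehler–Heine formula [16, Theorem 8.1.1] states that $p_j(t^2/j^2)\to\Psi(t)$ locally uniformly. Consequently, for every $T>0$,

$$\max_{0\le j\le T/\sigma}|p_j(\sigma^2)-\Psi(j\sigma)|\to0,\qquad\sigma\to0. \tag{3.2}$$

Indeed, the formula takes care of all large $j$, and for each fixed $j$ both terms tend to one. Let $t_1<t_2<\cdots$ be the positive zeros of Ψ. They are simple, and $t_1\ge2^{-1/2}$ by (2.4).

The next result answers the question of whether a dip of the approximation error must recur at later indices. It is the reason why $\nu=\frac12$ is exceptional.

**Theorem 3.1.** (a) *If $\nu=\frac12$, then $|p_{j+l(2j+1)}|\le|p_j|$ on $[0,1]$ for all $j,l\in\mathbb N_0$.*

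(b) *If $\nu\ne\frac12$, then for every $M>2$ there are $d\in\mathbb N$ and $\gamma\in(0,1]$ such that*

$$\frac1d\sum_{i=1}^d\Psi(st_i)^2\ge\gamma^2,\qquad 2\le s\le M. \tag{3.3}$$

*Proof.* For $\nu=\frac12$ we have

$$p_j(\sin^2t)=\frac{\sin(2j+1)t}{(2j+1)\sin t}.$$

Replacing $j$ by $j+l(2j+1)$ multiplies $2j+1$ by $2l+1$. Hence (a) follows from $|\sin my|\le m|\sin y|$, $m\in\mathbb N$.

For (b) we use McMahon's expansion [17, Sect. 15.53]. Since $(4\alpha^2-1)/8=\nu(2\nu-1)$, it reads

$$2t_i=\beta_i-\frac{\nu(2\nu-1)}{\beta_i}+O(i^{-3}),\qquad\beta_i=\Big(i+\frac\alpha2-\frac14\Big)\pi.$$

Suppose that for some $s>1$ every $st_i$ is again a zero, say $st_i=t_{m(i)}$. Then $\beta_{m(i)}/\beta_i\to s$, and

$$\Delta_i:=s\beta_i-\beta_{m(i)}=\frac{\nu(2\nu-1)(s-s^{-1})+o(1)}{\beta_i}. \tag{3.4}$$

The differences $\Delta_{i+1}-\Delta_i$ tend to zero and belong to the closed discrete set $\pi(s+\mathbb Z)$. They therefore vanish for large $i$. As $\Delta_i\to0$, it follows that $\Delta_i=0$ for large $i$, which contradicts (3.4).

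Thus the open sets $\{s:\Psi(st_i)\ne0\}$, $i\in\mathbb N$, cover $[2,M]$. Finitely many of them suffice, and (3.3) follows by continuity. ∎

## 4. The New Rules

The classical stopping rules choose the first $k$ for which

$$|(g^\varepsilon,\rho_k(KK^*)g^\varepsilon)|\le\tau\varepsilon^2, \tag{4.1}$$

with given test functions $\rho_k$. In the rule of Hanke and Engl, $\tau>1$, and $\rho_k=\rho_k^{\rm HE}$ is a polynomial of degree $2k$ with

$$\rho_k^{\rm HE}(0)=1,\qquad c\,(1+k^2\lambda)^{-2\nu-1}\le\rho_k^{\rm HE}(\lambda)\le1\quad(0\le\lambda\le1), \tag{4.2}$$

where $c>0$ depends on ν; see [9, Sect. 4]. These functions do not vanish at the zeros of $p_k$, which was identified in [9, Sect. 6] as the reason for the lack of optimality.

We therefore keep the factor $p_k^2$ and multiply it by a polynomial substitute for $(1+n^2\lambda)^{-1}$. With the Chebyshev polynomials $T_n$, let

$$\varphi_n(\lambda)=\frac34\cdot\frac{1-T_n(1-2\lambda)/T_n(1+2n^{-2})}{1+n^2\lambda},\qquad n\in\mathbb N.$$

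The numerator vanishes at $\lambda=-n^{-2}$, so $\varphi_n$ is a polynomial of degree $n-1$. By convexity, $T_n(1+2n^{-2})\ge1+2n^{-2}T_n'(1)=3$. Hence

$$\frac1{2(1+n^2\lambda)}\le\varphi_n(\lambda)\le\frac1{1+n^2\lambda},\qquad0\le\lambda\le1. \tag{4.3}$$

Our test quantities are

$$\eta_{k,n}=(r_k^\varepsilon,\varphi_n(KK^*)r_k^\varepsilon).$$

We call $n$ the *level*, and we fix $\tau>1$.

**Algorithm 4.1** (any $\nu>0$). Run through the levels $n=1,2,4,8,\dots$ until there is an index $k\in\{0,\dots,n\}$ with $\eta_{k,n}\le\tau\varepsilon^2$. Let $k(\varepsilon)$ be the smallest such index.

**Algorithm 4.2** ($\nu=\frac12$). Let $k(\varepsilon)$ be the smallest $k\ge0$ with $\eta_{k,k+1}\le\tau\varepsilon^2$.

Algorithm 4.2 has the form (4.1) with $\rho_k=p_k^2\varphi_{k+1}$, a polynomial of degree $3k$ that is nonnegative on $[0,1]$. Its final level is $n=k(\varepsilon)+1$.

Neither algorithm needs spectral information, linear solves, or stored iterates. This follows from the standard technique of modified moments, cf. [8]. The counts below refer to exact arithmetic.

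**Lemma 4.3.** *If either algorithm ends at level $n$, then $x_{k(\varepsilon)}^\varepsilon$ can be computed with at most $5n/2$ applications each of $K$ and $K^*$, storing a fixed number of vectors.*

*Proof.* The vectors $y_i=T_i(I-2KK^*)g^\varepsilon$ obey a three-term recurrence. The numbers $c_i=(g^\varepsilon,y_i)$ satisfy

$$c_{2i}=2\|y_i\|^2-c_0,\qquad c_{2i+1}=2(y_i,y_{i+1})-c_1.$$

Thus $\lfloor3n/2\rfloor$ steps of the recurrence give $c_0,\dots,c_{N-1}$, where $N=3n$. For $1\le l\le N$ put

$$\theta_l=\frac{(2l-1)\pi}{2N},\qquad\lambda_l=\sin^2\frac{\theta_l}2,\qquad w_l=\frac1N\Big(c_0+2\sum_{i=1}^{N-1}c_i\cos i\theta_l\Big).$$

By the discrete orthogonality of the cosines, $\sum_lw_lT_i(1-2\lambda_l)=c_i$ for $i<N$. For $k\le n$ the degree of $p_k^2\varphi_n$ is less than $N$, so

$$\eta_{k,n}=\sum_{l=1}^Nw_l\,p_k^2(\lambda_l)\,\varphi_n(\lambda_l).$$

All tests up to level $n$ are therefore scalar computations with the same numbers $c_i$. Finally, $k(\varepsilon)\le n$ steps of the ν-method produce the selected iterate. ∎

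## 5. Optimality of Algorithms 4.1 and 4.2

Statements about Algorithm 4.2 always refer to $\nu=\frac12$. We abbreviate

$$\tau_1=\sqrt\tau-1,\qquad\tau_2=1+\sqrt{2\tau},$$

and first bound the final level.

**Proposition 5.1.** *Both algorithms terminate. If $b_0<\tau_1\varepsilon$, then $k(\varepsilon)=0$. The final level satisfies*

$$n\le3j+\frac{2b_j}{\tau_1\varepsilon} \tag{5.1}$$

*for every $j\ge1$, and also for $j=0$ if $b_0\ge\tau_1\varepsilon$.*

*Proof.* By (2.2) and (4.3) we have $\lambda\varphi_n\le n^{-2}$ and $p_j^2\varphi_n\le1$. Splitting $g^\varepsilon=Kx+(g^\varepsilon-g)$ we obtain, for all $j$ and $n$,

$$\eta_{j,n}^{1/2}\le b_j/n+\varepsilon.$$

Thus $\eta_{j,n}\le\tau\varepsilon^2$ whenever $n\ge n_j:=b_j/(\tau_1\varepsilon)$. If $n_0<1$, the very first test succeeds and $k(\varepsilon)=0$.

Now let $\max\{j,n_j\}\ge1$. Algorithm 4.1 ends no later than at the first power of two that is at least $\max\{j,n_j\}$. This gives (5.1).

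For Algorithm 4.2 let $j'$ be the first member of the progression $j+l(2j+1)$, $l\ge0$, with $j'+1\ge n_j$. By Theorem 3.1(a), $n_{j'}\le n_j$, so the test succeeds at $j'$. Hence

$$n\le j'+1\le n_j+2j+1\le2n_j+3j.\qquad∎$$

The next lemma replaces monotonicity. It compares two iterates by composing their filters, a device familiar from the work of Goldenshluger and Lepski [7] on bandwidth selection. For related estimates for monotone filters see [10, Sect. 3].

**Lemma 5.2.** *If $\eta_{k,n}\le\tau\varepsilon^2$ and $\|R_k\|\le2n$, then for every $j\in\mathbb N_0$,*

$$\|x-x_k^\varepsilon\|\le b_j+\tau_2\,(\|R_j\|+2n)\,\varepsilon.$$

*Proof.* Let $\xi=g^\varepsilon-g$. We apply $I=p_j(A)+R_jK$ to the error and use (2.3) together with $K(x-x_k^\varepsilon)=r_k^\varepsilon-\xi$. This yields

$$x-x_k^\varepsilon=p_k(A)p_j(A)x-p_j(A)R_k\xi-R_j\xi+R_jr_k^\varepsilon.$$

The norms of the first three terms are at most $b_j$, $2n\varepsilon$, and $\|R_j\|\varepsilon$. On the spectrum of $KK^*$,

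$$(1+n^2\lambda)\,\lambda u_j^2(\lambda)=\lambda u_j^2(\lambda)+n^2(1-p_j(\lambda))^2\le\|R_j\|^2+4n^2.$$

Since $R_j^*R_j=KK^*u_j^2(KK^*)$, the lower bound in (4.3) gives

$$\|R_jr_k^\varepsilon\|^2\le2(\|R_j\|+2n)^2\,\eta_{k,n}\le2\tau(\|R_j\|+2n)^2\varepsilon^2.\qquad∎$$

To compare $E$ with $e_{\rm opt}$ we need a single perturbation that is bad for all iterates at once.

**Lemma 5.3.** *If (2.7) holds, then $e_{\rm opt}(g,\varepsilon)\ge c_*q^2E(x,\varepsilon)/512$.*

*Proof.* We may assume $E=E(x,\varepsilon)>0$. Let $j$ attain the minimum in the definition of $E$. Put $s=\min\{1,\varepsilon/(4E)\}$, and let $F$ be the orthogonal projector onto $\mathscr S([q^2s^2,s^2])$. Since $2j\varepsilon\le E$, we have $js\le\frac18$. By (2.4), $p_j\ge\frac12$ on $[0,s^2]$, and therefore

$$a:=\|Fx\|\le2b_j\le2E.$$

By (2.7) there is a unit vector $w\in\mathscr R(F)$ with $Fx=-aw$. The data $g^\varepsilon=g+(\varepsilon/s)Kw$ satisfy (2.1), and

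$$F(x_k^\varepsilon-x)=aw+\Big(\frac\varepsilon s-a\Big)(I-p_k(A))w,\qquad\frac\varepsilon s-a\ge2E.$$

If $k\ge E/(8\varepsilon)$, then $k\ge1$ and $ks\ge\frac1{32}$. Taking the inner product with $w$ and using (3.1), we find

$$\|x-x_k^\varepsilon\|\ge2Ec_*\min\{1,k^2q^2s^2\}\ge c_*q^2E/512.$$

If $k<E/(8\varepsilon)$, then $\|x-x_k^\varepsilon\|\ge b_k-2k\varepsilon\ge E-4k\varepsilon\ge E/2$. ∎

We can now prove the main result.

**Theorem 5.4.** *Let $k(\varepsilon)$ be determined by Algorithm 4.1 with any $\nu>0$, or by Algorithm 4.2 with $\nu=\frac12$. Then for every $g\in\mathscr R(K)$, every $\varepsilon>0$, and all data satisfying (2.1),*

$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le C_\tau\min_{j\in\mathbb N_0}\big(\|p_j(A)x\|+2j\varepsilon\big),\qquad C_\tau=\max\Big\{4\tau_2,\ 1+\frac{4\tau_2}{\tau_1}\Big\}. \tag{5.2}$$

*If $K$ satisfies (2.7), the rule is optimal:*

$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le\frac{512\,C_\tau}{c_*q^2}\;e_{\rm opt}(g,\varepsilon). \tag{5.3}$$

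*Proof.* Fix $j$. If $j=0$ and $b_0<\tau_1\varepsilon$, then $k(\varepsilon)=0$ and the error equals $b_0$. In all other cases (5.1) holds. Since $k(\varepsilon)\le n$, Lemma 5.2 applies by (2.4), and it gives

$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le b_j+\tau_2(2j+2n)\varepsilon\le\Big(1+\frac{4\tau_2}{\tau_1}\Big)b_j+8\tau_2\,j\varepsilon.$$

This proves (5.2), and (5.3) follows from Lemma 5.3. ∎

Let us compare this with [9]. If $x=A^\mu f$ with $0<\mu\le\nu$, then (2.2) and (3.1) give $b_j\le C\|f\|(j+1)^{-2\mu}$. Inserting $j=\lfloor(\|f\|/\varepsilon)^{1/(2\mu+1)}\rfloor$ into (5.2) yields (2.5). We thus recover the conclusion of [9, Theorem 5.2], with no condition on the spectrum. In [9, Example 6.1] one has $b_j=0$ for some $j$, so (5.2) improves the order $\varepsilon^{2\nu/(2\nu+1)}$ to $O(\varepsilon)$.

The gain costs only a constant factor in operator evaluations, whatever the data.

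**Proposition 5.5.** *Let $m$ be the stopping index of the rule of Hanke and Engl for the same data and the same τ. The final level of either algorithm is at most $C\max\{m,1\}$, where $C$ depends only on ν.*

*Proof.* If $m=0$, then $\eta_{0,1}\le\|g^\varepsilon\|^2\le\tau\varepsilon^2$. Let $m\ge1$. We claim that there is $C'\ge4$, depending only on ν, such that

$$\frac{p_k^2(\lambda)}{1+k^2\lambda}\le\rho_m^{\rm HE}(\lambda),\qquad 0\le\lambda\le1,\quad k\ge C'm. \tag{5.4}$$

Put $y=m^2\lambda$. For $y\le\frac1{16}$, Markov's inequality and (4.2) give

$$\rho_m^{\rm HE}(\lambda)\ge1-8y\ge(1+16y)^{-1}\ge(1+k^2\lambda)^{-1}.$$

For $y\ge\frac1{16}$, the right-hand side of (5.4) is at least $c(17y)^{-2\nu-1}$, and the left-hand side is at most $C_*^2(C'^2y)^{-2\nu-1}$. This proves the claim for large $C'$.

By (4.3) and (5.4), both $\eta_{k,k}$ and $\eta_{k,k+1}$ are at most $\tau\varepsilon^2$ for all $k\ge C'm$. The assertion follows. ∎

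We mention two further consequences of the proofs.

First, for Algorithm 4.1 the proof of (5.2) used nothing but (2.2). It therefore covers Nesterov's iteration with momentum $(k-1)/(k+\beta)$, $\beta>-1$. Kindermann [11] showed that its residual polynomials satisfy (2.2), and that $\lambda^\mu|p_k(\lambda)|\le Ck^{-2\mu}$ for $0<\mu\le(\beta+1)/4$. Algorithm 4.1 is then order-optimal in this whole range. The result in [11] for the discrepancy principle requires $\mu\le(\beta-1)/4$; a rule for the larger range is anticipated there, but not constructed.

Second, suppose that the norms $\|R_k\|$ are known. Then the condition $k\le n$ in Algorithm 4.1 may be replaced by $\|R_k\|\le2n$. Each level still has finitely many candidates, because $\mathscr R(K)$ is not closed. For $j\ge1$ we have $\|R_j\|\ge1-p_j(1)\ge c_*$, so the proof of Proposition 5.1 gives (5.1) with $\|R_j\|/c_*$ in place of $3j$. Moreover, the worst-case error of $x_j^\varepsilon$ is at least $\max\{b_j,\varepsilon\|R_j\|\}$. Lemma 5.2 now yields

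$$\|x-x_{k(\varepsilon)}^\varepsilon\|\le C\inf_{j\in\mathbb N_0}\ \sup_{\|\tilde g-g\|\le\varepsilon}\|x-R_j\tilde g\|,$$

with $C$ depending only on τ and ν, and without assuming (2.7). We claim no cost bound for this variant.

## 6. Comparison with Sequential Stopping Rules

We now ask whether a rule like Algorithm 4.2 can be optimal for other values of ν. We consider two classes of rules, which may depend on $K$ in any way.

A rule is *positive* if it has the form (4.1) with bounded Borel functions $\rho_k\ge0$. Examples are the discrepancy principle, the rule of Hanke and Engl, and the choice $\rho_k=|p_k|^{(2\nu+1)/\nu}$ suggested by the scheme of Raus, cf. [9, Eq. (4.7)].

A rule has *linear look-ahead* if there is $D\in\mathbb N$ such that, for every $k$, whether $k(\varepsilon)\le k$ holds is determined by $k$, ε, and the moments

$$m_r(g^\varepsilon)=(g^\varepsilon,(KK^*)^rg^\varepsilon),\qquad0\le r\le D(k+1).$$

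All inner products between iterates, or between residuals, are linear combinations of moments. Such a rule may thus evaluate them in an arbitrary way, and may run a fixed multiple of $k+1$ steps before it accepts the index $k$. In particular, this class contains (4.1) with polynomials of degree $O(k)$ of either sign, such as those arising from [3].

We work in one of the following situations.

**(P)** The rule is positive. Either the spectrum of $A$ contains an interval $[0,\bar\lambda]$ with $\bar\lambda>0$, or $K$ is compact with $\sigma_{m+1}/\sigma_m\to1$.

**(L)** The rule has linear look-ahead, and the spectrum of $A$ contains an interval $[0,\bar\lambda]$ with $\bar\lambda>0$.

The idea is to use two solutions. The first has an isolated dip of the approximation error, which forces a good rule to stop early. The rule must then also stop early for the second, where this is a mistake. Let $\mathscr S_0=\bigcup_{t>0}\mathscr S([t,1])$.

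**Lemma 6.1.** *Let $\nu\ne\frac12$, and assume (P) or (L). Given $x^\circ\in\mathscr S_0$, $L\ge1$, and $h>0$, there are $x\in\mathscr S_0$, $\varepsilon\in(0,h]$, and $g^\varepsilon$ such that*

$$\|x-x^\circ\|\le3h,\qquad\|g^\varepsilon-Kx\|\le\frac\varepsilon2,\qquad\|x-x_{k(\varepsilon)}^\varepsilon\|>L\,\big(E(x,\varepsilon)+\varepsilon\big).$$

*Proof. Step 1: constants.* Choose $\Lambda\in(0,\frac13)$ with $x^\circ\in\mathscr S((3\Lambda,1])$, and with $3\Lambda\le\bar\lambda$ in case (L). Put $H=16D/\sqrt\Lambda$, where $D=1$ in case (P). Choose $Q\ge1$ and then $B\ge1$ such that

$$3C_*Q^{-2\nu}+\frac{4Q}B\le\frac1{4L}. \tag{6.1}$$

Next choose $M>2$, take $d$ and γ from Theorem 3.1(b), and finally choose $\delta>0$, in such a way that

$$\frac{c_*M}4>2LHB,\qquad\frac{\gamma h}2>2LHB\delta. \tag{6.2}$$

In particular, $HB\delta<h$. Put $a=HB\delta$ in case (P) and $a=h$ in case (L). In both cases

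$$\theta:=B\delta/a\le1/H\le\tfrac1{16}.$$

These numbers remain fixed. For a large integer $k$ let

$$\varepsilon=\delta/k,\qquad s=\theta/k,\qquad N=2Dk,$$

so that $as=B\varepsilon$. All terms $o(1)$ below refer to $k\to\infty$.

*Step 2: building blocks.* Choose unit vectors $v_1,\dots,v_d,e,e'$ in spectral subspaces of pairwise disjoint compact intervals, located as follows:

- On the interval of $v_i$ we have $k\sqrt\lambda=t_i+o(1)$.
- The interval of $e$ lies in $[(Mk)^{-2},4(Mk)^{-2}]$.
- The interval of $e'$ lies in $[s^2,4s^2]$.

Our spectral assumptions permit this for large $k$; in the compact case we take eigenvectors for distinct eigenvalues. For large $k$ all the intervals lie in $(0,3\Lambda)$. In case (L) we also let them avoid the points

$$\lambda_i=\Lambda\Big(N^{-2}+\sin^2\frac{i\pi}{2N}\Big),\qquad0\le i\le N.$$

Put

$$v=\frac h{\sqrt d}\sum_{i=1}^dv_i,\qquad f=ae',\qquad\xi=\frac{M\delta}4Ke.$$

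Then $\|v\|=h$, $\|Kf\|\le2B\varepsilon$, and $\|\xi\|\le\varepsilon/2$. By (3.2),

$$\|p_j(A)v\|^2=\frac{h^2}d\sum_{i=1}^d\Psi(jt_i/k)^2+o(1),$$

uniformly for $j\le Mk$. In view of (3.3) we obtain, for large $k$,

$$\|p_k(A)v\|=o(1),\qquad\|p_j(A)v\|\ge\frac{\gamma h}2\quad(2k\le j\le Mk). \tag{6.3}$$

*Step 3: matching moments in case (L).* Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for the nodes $\lambda_i$. For $0\le\lambda<\lambda_0$ the sign of $\ell_i(\lambda)$ is $(-1)^i$. The polynomial $T_N(1+2N^{-2}-2\lambda/\Lambda)$ takes the value $(-1)^i$ at $\lambda_i$. Hence, for $0\le\lambda<\lambda_0$,

$$\sum_{i=0}^N|\ell_i(\lambda)|=T_N(1+2N^{-2}-2\lambda/\Lambda)\le\cosh2<4. \tag{6.4}$$

This applies on the interval of $e'$, because $4s^2\le\Lambda/(16N^2)$.

Choose pairwise disjoint short intervals $J_i\subset(\Lambda/(4N^2),3\Lambda)$ around the $\lambda_i$, disjoint from the intervals of Step 2. Choose $f_i\in\mathscr S(J_i)$ with $\|Kf_i\|=1$, and consider the linear system

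$$\sum_{i=0}^Nz_i\,m_r(Kf_i)=m_r(Kf),\qquad0\le r\le N.$$

As the $J_i$ shrink, with $k$ fixed, its matrix tends to the invertible Vandermonde matrix $(\lambda_i^r)$. The limiting system has the solution $z_i=(Kf,\ell_i(KK^*)Kf)$. By (6.4), for sufficiently short $J_i$ the system therefore has a solution with

$$\sum_i|z_i|\le4\|Kf\|^2\le16B^2\varepsilon^2.$$

The vectors $w_\pm=\sum_{\pm z_i>0}|z_i|^{1/2}f_i$ then satisfy

$$m_r(Kw_+)=m_r(Kf)+m_r(Kw_-)\quad(0\le r\le N),\qquad\|w_\pm\|\le\frac{2N}{\sqrt\Lambda}\,4B\varepsilon=HB\delta. \tag{6.5}$$

*Step 4: the two solutions.* Let $x'=x^\circ+y'$ and $x''=x^\circ+y''$, where

$$\begin{aligned}y'&=v+f,&y''&=f&&\text{in case (P)},\\ y'&=v+w_+,\quad&y''&=v+f+w_-\quad&&\text{in case (L)}.\end{aligned}$$

In both cases

$$\|y'-v\|\le HB\delta,\qquad\|y''\|\le3a,\qquad y''\in\mathscr S([s^2,1]); \tag{6.6}$$

the last statement uses $t_1>\theta$. Thus $x'$ and $x''$ belong to $\mathscr S_0$ and lie within $3h$ of $x^\circ$.

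Let $k'$ and $k''$ be the indices chosen by the rule at noise level ε for the data $g'=Kx'+\xi$ and $g''=Kx''+\xi$. We claim that

$$k'<2k\quad\Longrightarrow\quad k''<2k. \tag{6.7}$$

The building blocks and $x^\circ$ belong to disjoint spectral sets, so no cross terms occur. In case (P), $g'=g''+Kv$ therefore gives $(g'',\rho_j(KK^*)g'')\le(g',\rho_j(KK^*)g')$ for all $j$, whence $k''\le k'$. In case (L), the moments of $g'$ and $g''$ agree up to order $N=2Dk$ by (6.5). This proves (6.7).

*Step 5: the rule fails for one of them.* Suppose first that $k'\ge2k$. Using the index $k$ in the definition of $E$, we obtain from (3.1), (6.3), and (6.6) that

$$E(x',\varepsilon)+\varepsilon\le HB\delta+2\delta+o(1)\le2HB\delta.$$

The error of the selected iterate is

$$p_{k'}(A)x'-\frac{M\delta}4(I-p_{k'}(A))e.$$

If $k'\le Mk$, its component on the intervals of the $v_i$ has norm at least $\gamma h/2$, by (6.3). If $k'>Mk$, its component on the interval of $e$ has norm at least $c_*M\delta/4$, by (3.1). Both numbers exceed $2LHB\delta$ by (6.2). Hence $x'$ and $g'$ have the required properties.

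Suppose now that $k'<2k$, so that $k''<2k$. By (2.4), $p_{k''}\ge1-32\theta^2\ge\frac12$ on the interval of $e'$. The error for $x''$ and $g''$ is therefore at least $a/2$. On the other hand, take $j=\lceil Q/s\rceil\le2Q/s$ in the definition of $E$. Then (3.1), (6.6), and (6.1) give

$$E(x'',\varepsilon)+\varepsilon\le3aC_*Q^{-2\nu}+\frac{4Qa}B+o(1)\le\frac a{4L}+o(1)<\frac a{2L}.$$

Hence $x''$ and $g''$ have the required properties. ∎

By repeating the construction we obtain failure for one fixed solution.

**Theorem 6.2.** *Let $\nu\ne\frac12$, and assume (P) or (L). Then there are $g\in\mathscr R(K)$, noise levels $\varepsilon_m\to0$, and data $g^{\varepsilon_m}$ satisfying (2.1) such that*

$$\|x-x_{k(\varepsilon_m)}^{\varepsilon_m}\|>m\,E(x,\varepsilon_m)\ge m\,e_{\rm opt}(g,\varepsilon_m),\qquad m=1,2,\dots.$$

*Proof.* Start with $x^{(0)}=0$ and $h_1=1$. For $m\ge1$ apply Lemma 6.1 with $x^\circ=x^{(m-1)}$, $L=m$, and $h=h_m$. This yields $x^{(m)}$, $\varepsilon_m$, and $g^{\varepsilon_m}$. Put $h_{m+1}=\varepsilon_m/12\le h_m/12$.

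The $x^{(m)}$ converge to an element $x$ orthogonal to the null space of $K$, and

$$\|x-x^{(m)}\|\le3\sum_{i>m}h_i\le\varepsilon_m/2.$$

Thus $g^{\varepsilon_m}$ satisfies (2.1) for $g=Kx$. By (2.2), $E(\cdot,\varepsilon)$ is Lipschitz continuous with constant one. Since the selected iterate depends only on the data and the noise level,

$$\|x-x_{k(\varepsilon_m)}^{\varepsilon_m}\|>m\big(E(x^{(m)},\varepsilon_m)+\varepsilon_m\big)-\frac{\varepsilon_m}2\ge m\,E(x,\varepsilon_m).\qquad∎$$

The operators in (P) and (L) satisfy (2.7). Algorithm 4.2 is positive and has linear look-ahead with $D=3$. Theorems 5.4 and 6.2 therefore give the following dichotomy.

**Corollary 6.3.** *For an operator as in (P), the ν-method has an optimal positive rule if and only if $\nu=\frac12$. For an operator as in (L), it has an optimal rule with linear look-ahead if and only if $\nu=\frac12$.*

The first statement applies, for instance, to the integral operator used in the numerical test of [9], whose singular values are $m^{-2}$. It also shows that, for $\nu\ne\frac12$, a positive rule does not become optimal by giving $\rho_k$ the zeros of $p_k$.

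We finally show that (5.3) needs a condition on the spectrum, whatever rule is used.

**Example 6.4.** Let $\nu>0$, and let $K$ be compact with $\sigma_{m+1}/\sigma_m\to0$. Let $v_m$ be orthonormal eigenvectors of $A$ for the eigenvalues $\sigma_m^2$. Since Ψ changes sign at $t_1$, there are $T>0$ and $\beta\in(0,1)$ with $[-\beta,\beta]\subset\Psi([0,T])$. Put

$$r=2+1/\beta,\qquad\varepsilon=\sigma_m,\qquad x_\pm=(r\pm1)v_m.$$

Let $x=r'v_m$ be one of these two solutions, and consider any noise of norm at most ε. Its component along $Kv_m$ is $\zeta Kv_m$ with $|\zeta|\le1$. The coefficient of $v_m$ in $x-x_k^\varepsilon$ is then

$$(r'+\zeta)\,p_k(\sigma_m^2)-\zeta.$$

As $|\zeta/(r'+\zeta)|\le\beta$, we can choose $t\in[0,T]$ with $\Psi(t)=\zeta/(r'+\zeta)$. For $k=\lfloor t/\sigma_m\rfloor$ the coefficient tends to zero as $m\to\infty$, uniformly in ζ, by (3.2). By (2.2) and (2.4), the remaining components of the error have total norm at most

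$$2\sigma_m/\sigma_{m-1}+2T^2\sigma_{m+1}/\sigma_m.$$

Hence $e_{\rm opt}(Kx_\pm,\sigma_m)\to0$.

However, the data $rKv_m$ are admissible for both solutions, and $\|x_+-x_-\|=2$. Any reconstruction from these data has error at least one for one of them. For such an operator, no rule satisfies (2.6) with a constant independent of $g$, while (5.2) remains valid.
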